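\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Gauss}{\mathrm{Gauss}}

\title{On the large deviations of deep networks \\
       with superlinear or discontinuous activation functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the large deviations of a fully connected deep network of width $N$
with Gaussian weights and biases. The known large deviation principles need an
activation function $\phi$ that is continuous and grows at most linearly. We
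treat measurable $\phi$ that grow like a homogeneous function of degree
$\gamma>1$, such as the squared ReLU and SwiGLU, and find the speed and the rate
function of the output at every scale and every depth. The Gaussian rate is
correct for outputs much smaller than $N^{1/(2\gamma)}$. Much larger outputs are
produced by a bounded number of nodes per layer. At speed $N$, we prove that the
lengths of the hidden layers obey a large deviation principle for every
measurable $\phi$, and we give versions for several inputs.

We also exhibit a bounded $\phi$ for which, with two inputs, no such principle
holds.
\end{abstract}

\section{Introduction}

A wide network with random Gaussian parameters typically behaves like a Gaussian
process. Its Gram matrices, one per layer, follow a deterministic recursion
\cite{poole,daniely,LS}. To learn features, a network has to leave this
recursion, and under the prior that is a rare event. Large deviation theory says
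how rare it is and how it is most likely to happen. For this reason it has been
proposed as a tool for analyzing Bayesian networks beyond the Gaussian limit
\cite{PTZ}.

A series of papers has enlarged the class of activation functions for which a
large deviation principle (LDP) is known. Macci, Pacchiarotti and Torrisi
\cite{MPT} treated bounded continuous $\phi$, and the ReLU with one input. Vogel
\cite{vogel} treated continuous $\phi$ of at most linear growth with finitely
many inputs. Functional versions are due to Andreis, Bassetti and Hirsch
\cite{ABH}, under a growth condition that excludes the ReLU, and to Macci et al.\
\cite{MPPTT} for all Lipschitz $\phi$. These results stop at linear growth, where
the square of a hidden variable loses its exponential moments. They leave out the
squared ReLU \cite{primer} and the gated units \cite{shazeer} of current language
models, which grow quadratically. They also leave out threshold and quantized
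units. To our knowledge, the large deviations of deep networks were open in both
cases.

Our first result settles the case of growth of degree $\gamma>1$, and does not
assume that $\phi$ is continuous. Suppose there are $D$ hidden layers of width
$N$, and put $\Gamma_\ell=1+\gamma+\dots+\gamma^{\ell-1}$. The output, divided by
a number $t=t_N\to\infty$, satisfies an LDP as follows.
\begin{center}
\begin{tabular}{lll}
size of the output & speed & cheapest mechanism \\ \hline
$t\ll N^{1/(2\gamma)}$ & $t^2$ & the output layer alone \\
$t= N^{1/(2\gamma)}$ & $N^{1/\gamma}$ & the output layer, and possibly a few nodes per layer \\
$t\gg N^{1/(2\gamma)}$ & $(t^2N^{\Gamma_D})^{1/\Gamma_{D+1}}$ & a subnetwork of bounded width
\end{tabular}
\end{center}
On finitely many inputs, each rate function is an explicit finite-dimensional
minimum. For the squared ReLU and the gated units, the LDP also holds in the
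uniform norm over a compact set of inputs. The papers above take $t=\sqrt N$ and
obtain the speed $N$. For $\gamma=2$ the speed at that scale turns out to be
$N^{2^D/(2^{D+1}-1)}$, which depends on the depth.

Section~\ref{s:N} concerns deviations of the Gram matrices at speed $N$. With one
input we prove an LDP for \emph{every} measurable $\phi$. With several inputs, we
prove the lower bound for every measurable $\phi$, and the upper bound on compact
sets of nonsingular matrices. We also treat singular matrices, under conditions
that allow jumps or polynomial growth. Section~\ref{s:behavior} shows that some
such condition is needed. It also shows that the rate function at the critical
scale has a phase transition.

Our starting point is an idea of Long and Sedghi \cite{LS}, who proved a law of
large numbers for the lengths of the hidden layers without assuming that $\phi$
is continuous. Given the earlier layers, a preactivation is Gaussian, and a small
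change in its variance is a small change in total variation. The regularity of
the Gaussian law can therefore replace regularity of $\phi$. We use this to make
one-layer large deviation estimates stable under perturbations of the previous
layer. The other ingredients have their own history. That a few summands cause
the deviations of a stretched-exponential sum goes back to Nagaev \cite{nagaev};
see also \cite{augeri}. Lemma~\ref{l:chain} is a version of a theorem of Chaganty
\cite{chaganty}, which was applied to networks in \cite{MPT}.
Lemma~\ref{l:convex} is a form of an inequality of Csisz\'ar \cite{csiszar}.

\section{Preliminaries}

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$ and $v^{\otimes2}=vv^\top$, and $|\cdot|$ is the
Euclidean or Frobenius norm. The cone of positive semidefinite $p\times p$
matrices is $\cS$, and $d=p(p+1)/2$ is its dimension. For $K\in\cS$, let
$Z(K)=\{k:K_{kk}=0\}$, and let $\cS_+=\{K\in\cS:Z(K)=\emptyset\}$. Relative
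entropy is denoted by $H(\nu\,|\,\mu)$. A minimum over the empty set is $\infty$.
Constants $C$ may change from line to line, but never depend on $N$.

\subsection{The network}

An activation function is a Borel function $\phi:\R^m\to\R$. Ordinary nodes have
$m=1$ and gated nodes have $m=2$. From an input $x_{0,:}\in\R^n$, the network
computes
\[
h_{\ell,i}=W_{\ell,i}\,x_{\ell-1,:}+b_{\ell,i}\in\R^m,\qquad
x_{\ell,i}=\phi(h_{\ell,i}),\qquad \ell\in[D],\ i\in[N],
\]
and outputs $f=w\cdot x_{D,:}+b$. All parameters are independent centered
Gaussians. Biases have variance $\sigma_b^2\ge0$. Weights have variance
$\sigma_w^2/n$ in the first layer and $\sigma_w^2/N$ elsewhere, with
$\sigma_w>0$. Only $N$ tends to infinity.

Fix $p$ inputs, so that $x_{\ell,i}$ and $f$ become vectors in $\R^p$. The Gram
matrices are
\[
K_\ell=\sigma_b^2\one^{\otimes2}+\frac{\sigma_w^2}{N}\sum_{i=1}^N x_{\ell,i}^{\otimes2},
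\qquad \ell\in[D].
\]
The nonrandom matrix $K_0$ is defined in the same way, with $n$ in place of $N$.
When $p=1$, the $K_\ell$ record the squared lengths of the layers.

Let $\mu$ be the standard Gaussian law on $\R^{p\times m}$. Applying $\phi$ to
each row, put
\[
F(K,z)=\sigma_b^2\one^{\otimes2}+\sigma_w^2\,\phi(K^{1/2}z)^{\otimes2}.
\]
Given the earlier layers, the preactivations of the nodes of layer $\ell$ are
independent copies of $K_{\ell-1}^{1/2}z$ with $z\sim\mu$. So we may assume that
\begin{equation}\label{e:chain}
K_\ell=\frac1N\sum_{i=1}^N F(K_{\ell-1},z_{\ell,i}),\qquad f=K_D^{1/2}g,
\end{equation}
where the $z_{\ell,i}\sim\mu$ and $g\sim\Gauss(0,I_p)$ are independent. We write
$P_N(K,\cdot)$ for the transition kernel of this Markov chain.

\subsection{Large deviation principles}

A rate function $I$ is a lower semicontinuous function with values in
$[0,\infty]$. It is \emph{good} if its sublevel sets are compact. Random
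variables $Y_N$ satisfy the LDP with speed $s=s_N\to\infty$ and rate function $I$
if
\[
\liminf_N\frac1s\log\Pr(Y_N\in U)\ge-\inf_U I,\qquad
\limsup_N\frac1s\log\Pr(Y_N\in B)\le-\inf_B I
\]
for all open $U$ (the \emph{lower bound}) and all closed $B$ (the \emph{upper
bound}). They are \emph{exponentially tight} if, for each $L$, some compact set
is missed with probability at most $e^{-Ls}$ for all large $N$. We use the
following standard facts about Polish spaces \cite{DZ,DE}.
\begin{itemize}
\item[(F1)] For good $I$, the LDP holds if and only if
$-\frac1s\log\E e^{-s\Phi(Y_N)}\to\min(I+\Phi)$ for all bounded continuous $\Phi$.
\item[(F2)] LDPs with good rate functions pass to independent pairs, by adding
the rates, and to continuous images, by minimizing the rate over the preimage.
\item[(F3)] Exponential tightness, the lower bound, and the upper bound for
compact sets together imply the LDP, and that $I$ is good.
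\item[(F4)] Let $\cX\subset\R^n$ be compact. If an exponentially tight sequence
in $C(\cX)$ satisfies an LDP with a good rate function on each finite subset of
$\cX$, then it satisfies the LDP in $C(\cX)$. The rate function is good, and is
the supremum of the finite-dimensional ones.
\end{itemize}

\subsection{Doing without continuity}

Here is the form in which we use the idea of \cite{LS}. It allows singular $K$,
because $\phi$ sees only one input at a time. The proof is in
Appendix~\ref{a:tv}.

\begin{lemma}\label{l:tv}
Let $\phi$ be Borel, and let $K^{(j)}\to K$ in $\cS$ with
$Z(K^{(j)})\supseteq Z(K)$. Then $\phi((K^{(j)})^{1/2}z)\to\phi(K^{1/2}z)$ in
probability under $\mu$.
\end{lemma}

\section{Superlinear growth}\label{s:super}

This section treats the following class of activation functions.

\begin{definition}
An activation function $\phi$ has \emph{degree} $\gamma>1$ if (a) it is bounded
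on bounded sets, and (b) $\phi(x)=\psi(x)+o(|x|^\gamma)$ as $|x|\to\infty$, where
$\psi$ is continuous, is not identically zero, and satisfies
$\psi(tx)=t^\gamma\psi(x)$ for $t\ge0$.
\end{definition}

Examples are the powers $\max(x,0)^\gamma$ and all polynomials of degree at least
two. The SwiGLU unit $\phi(x,y)=xy/(1+e^{-x})$ has degree $2$, with
$\psi(x,y)=\max(x,0)\,y$, and so do GEGLU and ReGLU. Rounding the values of any
of these to a grid changes neither $\gamma$ nor $\psi$.

Let $T(K)=\E F(K,z)$ and $\Psi(K,z)=\sigma_w^2\psi(K^{1/2}z)^{\otimes2}$. The
function $\Psi$ is continuous, and is homogeneous of degree $\gamma$ in $K$ and
$2\gamma$ in $z$. By the definition, for each $\epsilon>0$,
\begin{equation}\label{e:growth}
|F(K,z)|\le C(1+|K|^\gamma|z|^{2\gamma}),\qquad
|F(K,z)-\Psi(K,z)|\le\epsilon|K|^\gamma|z|^{2\gamma}+C_\epsilon .
\end{equation}
Lemma~\ref{l:tv} and dominated convergence show that $T$ is continuous on
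$\cS_+$. Since $\phi$ is nonzero on an open set, $T$ maps $\cS_+$ into itself.

The typical Gram matrices are $\tilde K_\ell=T^\ell(K_0)$. We now modify this
recursion by adding $d$ exceptional nodes to each layer. For
$u=(u_1,\dots,u_d)\in(\R^{p\times m})^d$, let
\[
G_\rho(K,u)=T(K)+\rho\sum_{j=1}^d\Psi(K,u_j)\quad(0\le\rho<\infty),\qquad
G_\infty(K,u)=\sum_{j=1}^d\Psi(K,u_j).
\]
For $u=(u_{\ell,j})_{\ell\in[D],j\in[d]}$, let $M^\rho_0(u)=K_0$ and
$M^\rho_\ell(u)=G_\rho(M^\rho_{\ell-1}(u),u_{\ell,:})$. Define
\begin{align*}
I_\rho(A_1,\dots,A_D)&=\min\left\{\tfrac12|u|^2: M^\rho_\ell(u)=A_\ell\text{ for all }\ell\in[D]\right\},\\
R_\rho(y)&=\min\left\{\tfrac12|u|^2+\tfrac12|v|^2: v\in\R^p,\ M_D^\rho(u)^{1/2}v=y\right\}.
\end{align*}
In particular, $R_0$ is the rate function of the Gaussian limit. It equals
$\frac12y^\top\tilde K_D^{-1}y$ when $\tilde K_D$ is invertible.

\begin{theorem}\label{t:super}
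Let $\phi$ have degree $\gamma>1$. If $\sigma_b=0$, assume that no input is zero.
Let $s=s_N\to\infty$ be any sequence for which $\rho_N=s^\gamma/N$ has a limit
$\rho\in[0,\infty]$. Put $a_\ell=1$ if $\rho<\infty$, and
$a_\ell=\rho_N^{\Gamma_\ell}$ if $\rho=\infty$. Then the following LDPs hold with
speed $s$ and good rate functions.
\begin{itemize}
\item[(a)] $(K_1/a_1,\dots,K_D/a_D)$ satisfies the LDP with rate function $I_\rho$.
\item[(b)] $f/\sqrt{s\,a_D}$ satisfies the LDP in $\R^p$ with rate function $R_\rho$.
\item[(c)] Suppose also that
\begin{equation}\label{e:lip}
|\phi(x)-\phi(x')|\le C(1+|x|+|x'|)^{\gamma-1}|x-x'|.
\end{equation}
Then, for any compact set $\cX$ of inputs, $f/\sqrt{s\,a_D}$ satisfies the LDP in
$C(\cX)$. Its rate function is the supremum of $R_\rho$ over the finite subsets
of $\cX$.
\end{itemize}
\end{theorem}

The table in the introduction comes from solving $t^2=s\,a_D$ for $s$, using
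$1+\gamma\Gamma_D=\Gamma_{D+1}$. All the examples above satisfy \eqref{e:lip}
before rounding.

We prove the theorem with the help of three lemmas. The first explains why $d$
exceptional nodes are enough. It is proved in Appendix~\ref{a:few}.

\begin{lemma}\label{l:few}
For any $K\in\cS$ and any $u_1,\dots,u_k$, there are $u'_1,\dots,u'_d$ with
$\sum_j\Psi(K,u_j')=\sum_j\Psi(K,u_j)$ and $\sum_j|u'_j|^2\le\sum_j|u_j|^2$.
\end{lemma}

The second, proved in Appendix~\ref{a:chain}, reduces the problem to one layer.

\begin{lemma}\label{l:chain}
Let $\cO$ be relatively open in $\cS$, and let $G:\cO\times\R^k\to\cO$ be
continuous. For each $N$, consider a Markov chain $Y_0,\dots,Y_D$ in $\cS$, with
kernels $Q_{N,\ell}$, started at a fixed $A_0\in\cO$. Suppose that, whenever
$A^N\to A\in\cO$, each $Q_{N,\ell}(A^N,\cdot)$ satisfies the LDP with speed $s$
and rate function
\[
i_A(A')=\min\{\tfrac12|u|^2:G(A,u)=A'\}.
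\]
Then $(Y_1,\dots,Y_D)$ satisfies the LDP with speed $s$ and good rate function
\[
\min\Big\{\tfrac12\sum_\ell|u_\ell|^2: A_\ell=G(A_{\ell-1},u_\ell)\text{ for all }\ell\in[D]\Big\}.
\]
\end{lemma}

The third is proved in Appendix~\ref{a:tight}.

\begin{lemma}\label{l:tight}
In the setting of Theorem~\ref{t:super}(c), $f/\sqrt{s\,a_D}$ is exponentially
tight in $C(\cX)$ at speed $s$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{t:super}]
By \eqref{e:chain}, $f/\sqrt{s\,a_D}=(K_D/a_D)^{1/2}g/\sqrt s$, and $g/\sqrt s$
satisfies the LDP with rate function $|v|^2/2$. So (b) follows from (a) and (F2).
Then (c) follows from Lemma~\ref{l:tight} and (F4). It remains to prove (a).

We may assume that $\log N=o(s)$. This is automatic if $\rho>0$. The function
$I_0$ is zero at one point and infinite elsewhere, so when $\rho=0$ the claim for
the speed $\max\{s,N^{1/(2\gamma)}\}$ implies the claim for $s$.

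We apply Lemma~\ref{l:chain} with $G=G_\rho$, taking $\cO=\cS_+$ if $\rho<\infty$
and $\cO=\cS$ if $\rho=\infty$. Fix $\ell$ and $A^N\to A\in\cO$, and let $a_0=1$.
We need the LDP with rate function $i_A$ for
\[
Y=\sum_{i=1}^NX_i,\qquad X_i=\frac{F(a_{\ell-1}A^N,z_i)}{Na_\ell}.
\]
Let $w_N=a_{\ell-1}^\gamma/(Na_\ell)$. If $\rho<\infty$, then $w_N=1/N$, and we
put $r=\rho$ and $\bar T=T(A)$. If $\rho=\infty$, then $w_N=s^{-\gamma}$, and we
put $r=1$ and $\bar T=0$. In both cases $w_Ns^\gamma\to r$, we have $Nw_N\le1$
for large $N$, and
\[
G(A,u)=\bar T+r\sum_j\Psi(A,u_j).
\]
From \eqref{e:growth} and the homogeneity of $\Psi$,
\begin{align}
|X_i|&\le Cw_N(1+|z_i|)^{2\gamma},\label{e:size}\\
X_i&=r\Psi(A,z_i/\sqrt s)+o(1)\quad\text{uniformly for bounded }z_i/\sqrt s.\label{e:big}
\end{align}
Also $N\E X_1\to\bar T$. If $\rho<\infty$, this is the continuity of $T$. If
$\rho=\infty$, it follows from \eqref{e:size}, since $Nw_N\to0$.

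\emph{Lower bound.} Fix $u_1,\dots,u_d$. The event that $|z_j-\sqrt s\,u_j|\le1$
for all $j\in[d]$ has probability $\exp(-s|u|^2/2+o(s))$. On this event,
\eqref{e:big} gives $\sum_{j\le d}X_j=r\sum_j\Psi(A,u_j)+o(1)$. The sum of the
other terms is independent of the event. Its mean tends to $\bar T$, and its
entries have variance at most $CNw_N^2\to0$. Thus each neighborhood of $G(A,u)$
has probability at least $\exp(-s|u|^2/2+o(s))$.

\emph{Upper bound.} The sublevel sets of $i_A$ are compact. So it is enough to
show, for $t,\eta>0$, that the distance from $Y$ to $\{i_A\le t\}$ exceeds
$(p+1)\eta$ with probability at most $e^{-ts+o(s)}$. Put $\lambda=t/\eta$. For a
constant $\delta>0$ to be fixed shortly, call node $i$ \emph{large} if
$|z_i|>\delta\sqrt s$, and \emph{small} otherwise.

We start with the small nodes. Fix a matrix entry, and let $\xi_i$ be that entry
of $X_i$ if $i$ is small, and $0$ if $i$ is large. For large $N$, \eqref{e:size}
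gives
\[
\lambda s|\xi_i|\le C\lambda\, w_Ns\,(2\delta\sqrt s)^{2\gamma-2}(1+|z_i|)^2
\le C\lambda\delta^{2\gamma-2}(1+|z_i|)^2 .
\]
Since $\gamma>1$, we can fix $\delta$ so that this is at most $(1+|z_i|)^2/8$.
The inequality $e^x\le1+x+x^2e^{|x|}$, together with \eqref{e:size}, now yields
\[
\E e^{\pm\lambda s\xi_i}\le\exp\left(\pm\lambda s\,\E\xi_i+C\lambda^2s^2w_N^2\right).
\]
We have $Nsw_N^2=(Nw_N)(w_Ns^\gamma)s^{1-\gamma}\to0$. So Markov's inequality
gives
\[
\Pr\Big(\Big|\sum_i(\xi_i-\E\xi_i)\Big|>\eta\Big)\le e^{-\lambda\eta s+o(s)}=e^{-ts+o(s)}.
\]
By \eqref{e:size}, discarding the large nodes changes $N\E X_1$ by $o(1)$. Hence,
except with probability $e^{-ts+o(s)}$, the sum of the $X_i$ over small nodes is
within $p\eta+o(1)$ of $\bar T$.

For the large nodes, let $E=\sum_{i\text{ large}}|z_i|^2/(2s)$. For
$\epsilon\in(0,1)$,
\[
\E e^{(1-\epsilon)sE}\le\left(1+C_\epsilon e^{-\epsilon\delta^2s/4}\right)^N\to1,
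\]
because $\log N=o(s)$. Therefore $\Pr(E>t)\le e^{-ts+o(s)}$. If $E\le t$, there
are at most $2t/\delta^2$ large nodes, and their vectors $u_i=z_i/\sqrt s$
satisfy $\sum_i|u_i|^2/2\le t$. By \eqref{e:big}, they contribute
$r\sum_i\Psi(A,u_i)+o(1)$ to $Y$. By Lemma~\ref{l:few}, the point
$\bar T+r\sum_i\Psi(A,u_i)$ belongs to $\{i_A\le t\}$. Adding the contributions
of the small and the large nodes finishes the proof.
\end{proof}

\section{Deviations at speed $N$}\label{s:N}

The function $I_1$ is infinite unless $A_\ell\succeq T(A_{\ell-1})$ for all
$\ell$. A few nodes can enlarge a Gram matrix, but they cannot shrink it. In this
section we study deviations that involve a positive fraction of the nodes, and we
let $\phi$ be any Borel function.

The cost of one step is
\[
c(K,K')=\inf\Big\{H(\nu\,|\,\mu):F(K,\cdot)\in L^1(\nu),\ \int F(K,z)\,d\nu(z)=K'\Big\}.
\]
For $A\in\cS^D$, put $A_0=K_0$ and $J_0(A)=\sum_{\ell=1}^Dc(A_{\ell-1},A_\ell)$.
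Let $J$ be the largest lower semicontinuous function that is at most $J_0$.

\begin{theorem}\label{t:N}
For every Borel $\phi$, every $\sigma_b\ge0$ and all inputs, $(K_1,\dots,K_D)$
satisfies the lower bound with speed $N$ and rate function $J$. It satisfies the
upper bound
\begin{itemize}
\item[(i)] for all closed sets, if $p=1$;
\item[(ii)] for all compact sets of tuples of positive definite matrices;
\item[(iii)] for all closed sets, if $\sigma_b>0$ and $\phi$ is the sum of a
Lipschitz function and a bounded Borel function, in which case $J$ is good;
\item[(iv)] for all compact sets, if \eqref{e:lip} holds for some $\gamma\ge1$.
\end{itemize}
\end{theorem}

Parts (i) and (ii) ask nothing of $\phi$ beyond measurability. They apply to
$1/x$ and $\exp(x^2)$, for which the recursion for the typical lengths breaks
down \cite{LS}. Part (iii) covers the sign function, quantized activations and
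the thresholded ReLU. There, (F2) also gives the LDP for $f/\sqrt N$. If $\phi$
has degree $\gamma>1$, Theorem~\ref{t:super} shows that exponential tightness
fails at speed $N$, and in (iv) we make no claim about unbounded sets.

The upper bounds rest on the next inequality, which is proved in
Appendix~\ref{a:convex}.

\begin{lemma}\label{l:convex}
For every $K\in\cS$, every $N$ and every convex Borel set $Q$,
\[
P_N(K,Q)\le\exp\Big(-N\inf_{K'\in Q}c(K,K')\Big).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{t:N}]
\emph{Lower bound.} Let
$V(K,\eta)=\{\hat K\in\cS:|\hat K-K|\le\eta,\ Z(\hat K)\supseteq Z(K)\}$. We claim
that, if $c(K,K')<t$ and $\eta>0$, there is an $\eta'>0$ such that, for all large
$N$,
\begin{equation}\label{e:lb}
P_N(\hat K,V(K',4\eta))\ge e^{-Nt}\qquad\text{for all }\hat K\in V(K,\eta').
\end{equation}
Apply the claim to the layers $D,D-1,\dots,1$ in turn, and use the Markov
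property. If $J_0(A)<\infty$, this shows that each neighborhood of $A$ has
probability at least $e^{-NJ_0(A)-o(N)}$. Since $J$ and $J_0$ have the same
infimum on any open set, the lower bound follows.

To prove the claim, take $\nu$ with $H(\nu\,|\,\mu)<t$ and
$\int F(K,z)\,d\nu=K'$. Diagonal entries of $F$ are nonnegative, so
$Z(F(K,z))\supseteq Z(K')$ for $\nu$-almost all $z$. Let $\nu'$ be $\nu$
conditioned on $\{|F(K,z)|\le L,\ 1/L\le d\nu/d\mu\le L\}$. For large $L$, we
have $H(\nu'\,|\,\mu)<t'$ for some $t'<t$, and $\int F(K,z)\,d\nu'$ is within
$\eta$ of $K'$. Let $\hat\nu$ be $\nu'$ conditioned on
\[
\{z:|F(\hat K,z)-F(K,z)|\le\eta,\ Z(F(\hat K,z))=Z(F(K,z))\}.
\]
Apply Lemma~\ref{l:tv} to $\phi$ and to the indicator of $\{\phi=0\}$. It shows
that the $\mu$-measure of this set, and hence its $\nu'$-measure, tends to $1$ as
$\eta'\to0$, uniformly over $\hat K\in V(K,\eta')$. So, for small $\eta'$, we
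have $H(\hat\nu\,|\,\mu)<t'$, and $\int F(\hat K,z)\,d\hat\nu$ is within $3\eta$
of $K'$.

Under $\hat\nu$, both $F(\hat K,z)$ and $\log(d\hat\nu/d\mu)$ are bounded,
uniformly in $\hat K$. By Chebyshev's inequality, for large $N$, the event
\[
\frac1N\sum_iF(\hat K,z_i)\in V(K',4\eta),\qquad
\frac1N\sum_i\log\frac{d\hat\nu}{d\mu}(z_i)\le\frac{t+t'}2
\]
has $\hat\nu^{\otimes N}$-probability at least $1/2$. Its
$\mu^{\otimes N}$-probability is then at least $\frac12e^{-N(t+t')/2}$, which
gives \eqref{e:lb}.

\emph{Upper bound (i).} Here $c(K,\cdot)$ is a convex function on $\R$, so
$\{c(K,\cdot)>t\}$ is a union of at most two intervals. By Lemma~\ref{l:convex},
its $P_N(K,\cdot)$-probability is at most $2e^{-Nt}$. Integrating over $t$, for
$\epsilon\in(0,1)$,
\[
\int e^{(1-\epsilon)Nc(K,K')}P_N(K,dK')\le2/\epsilon\qquad\text{for every }K\ge0.
\]
Let $B$ be Borel and $t<\inf_BJ_0$. The indicator of $B$ is at most
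$e^{(1-\epsilon)N(J_0-t)}$. Integrating out $K_D,K_{D-1},\dots,K_1$ one at a
time, we get
\[
\Pr((K_1,\dots,K_D)\in B)\le(2/\epsilon)^De^{-(1-\epsilon)Nt}.
\]
Since $J_0\ge J$, this proves (i).

\emph{Upper bounds (ii)--(iv).} Let $B$ be compact. In case (iii), we may assume
that every matrix occurring in $B$ has diagonal entries at least $\sigma_b^2$.
Let $\cC$ be a compact neighborhood in $\cS$ of the set of matrices occurring in
$B$. Choose it to consist of positive definite matrices in case (ii), and to lie
in $\cS_+$ in case (iii). By a \emph{radius} we mean a positive constant in cases
(ii) and (iii), and a positive constant times a nonpositive power of $N$ in case
(iv). Write $Q^\delta$ for the closed $\delta$-neighborhood of $Q$.

We first show that, for each $\epsilon>0$ and each radius $\delta$, there is a
radius $\eta$ such that, for large $N$,
\begin{equation}\label{e:stable}
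P_N(K,Q)\le e^{\epsilon N}P_N(K',Q^\delta)+e^{-N/\epsilon}
\end{equation}
for all Borel $Q$ and all $K,K'\in\cC$ with $|K-K'|\le\eta$.

In case (ii), the new Gram matrix is a fixed function of the preactivations. The
log-likelihood ratio of their law under $K$ to their law under $K'$, evaluated at
$(K^{1/2}z_i)_i$, is at most $C\eta\sum_i(1+|z_i|^2)$. For small $\eta$, this
exceeds $\epsilon N$ with probability at most $e^{-N/\epsilon}$, and
\eqref{e:stable} follows.

In the other two cases, put $\Delta(z)=|F(K,z)-F(K',z)|$. It is enough to show
that $\Pr(\sum_i\Delta(z_i)>\delta N)\le e^{-N/\epsilon}$. Recall that
$|K^{1/2}-K'^{1/2}|\le C\sqrt\eta$. In case (iii), this gives
$\Delta(z)\le C(1+|z|)(1+\sqrt\eta\,|z|)$. By Lemma~\ref{l:tv}, the compactness
of $\cC$, and dominated convergence, $\sup_{K,K'}\E e^{\lambda\Delta(z)}\to1$ as
$\eta\to0$, for each $\lambda>0$. So the probability is at most
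$(2e^{-\lambda\delta})^N$ for small $\eta$, and we take $\lambda$ large. In case
(iv), all $|z_i|$ are at most $N$, except with probability $CNe^{-N^2/4}$. When
they are, $\Delta(z_i)\le N^C\sqrt\eta$, so $\eta=\delta^2N^{-2C}$ works. This
proves \eqref{e:stable}.

Now fix a small $\epsilon$. Choose radii $\delta_D=\epsilon$,
$\delta_{D-1},\dots,\delta_0$, in that order, so that
$\delta_{\ell-1}\le\delta_\ell/2$ and \eqref{e:stable} holds with
$\delta=\delta_\ell/2$ and $\eta=2\delta_{\ell-1}$. Cover $B$ by polynomially
many cells $\prod_\ell\{A_\ell\}^{\delta_0}$ with centers $A\in B$. The
probability of one cell is at most $\prod_\ell\pi_\ell$, where
\[
\pi_1=P_N(K_0,\{A_1\}^{\delta_0}),\qquad
\pi_\ell=\sup_{|K-A_{\ell-1}|\le\delta_0}P_N(K,\{A_\ell\}^{\delta_0})\quad(\ell\ge2).
\]
Suppose that every $\pi_\ell$ exceeds $2e^{-N/\epsilon}$. We construct
$A'_\ell\in\{A_\ell\}^{\delta_\ell}$ recursively, starting from $A'_0=K_0$. By
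\eqref{e:stable}, or trivially if $\ell=1$,
\[
P_N(A'_{\ell-1},\{A_\ell\}^{\delta_\ell})\ge e^{-\epsilon N}\pi_\ell/2 .
\]
Balls are convex, so Lemma~\ref{l:convex} supplies an $A'_\ell$ in this ball with
$\pi_\ell\le4e^{\epsilon N}e^{-Nc(A'_{\ell-1},A'_\ell)}$. Thus
$\prod_\ell\pi_\ell\le4^De^{D\epsilon N}e^{-NJ_0(A')}$, with
$A'\in B^{D\epsilon}$. Summing over the cells,
\[
\limsup_N\frac1N\log\Pr((K_1,\dots,K_D)\in B)
\le-\min\Big\{\frac1\epsilon,\ \inf_{B^{D\epsilon}}J-D\epsilon\Big\}.
\]
As $\epsilon\to0$, the right side tends to $-\inf_BJ$, because $B$ is compact and
$J$ is lower semicontinuous.

Finally, in case (iii) we have
$1+|K_\ell|\le C(1+|K_{\ell-1}|)\frac1N\sum_i(1+|z_{\ell,i}|^2)$. This gives
exponential tightness, and (F3) completes the proof.
\end{proof}

\section{Two departures from the familiar picture}\label{s:behavior}

\subsection{A phase transition}

At the critical scale, the rate function of the output is exactly Gaussian near
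the origin, but not everywhere. In particular, it is not analytic.

\begin{proposition}\label{p:phase}
In the setting of Theorem~\ref{t:super}, let $0<\rho<\infty$, and suppose that
$\tilde K_1,\dots,\tilde K_D$ are positive definite. Then $R_\rho=R_0$ on a
neighborhood of $0$. On the other hand, there are arbitrarily large $y$ with
$R_\rho(y)\le C|y|^{2/\Gamma_{D+1}}$.
\end{proposition}

\begin{proof}
The choice $u=0$ gives $R_\rho\le R_0$, so only $|u|\le C|y|$ needs to be
considered. Differentiating the Gaussian density shows that $T$ is Lipschitz near
each positive definite matrix. Hence
$|M^\rho_D(u)-\tilde K_D|\le C|u|^{2\gamma}$ for small $u$. For small $y$, then,
\[
\tfrac12|u|^2+\tfrac12y^\top M_D^\rho(u)^{-1}y
\ge R_0(y)+\tfrac12|u|^2-C|u|^{2\gamma}|y|^2\ge R_0(y).
\]

For the second claim, note that if $K_{11}>0$, the first row of $K^{1/2}z$ can be
any vector in $\R^m$. Since $\psi\not\equiv0$, we can choose $u$ layer by layer
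so that $M_D^\infty(u)\ne0$, and then $v$ so that $M_D^\infty(u)^{1/2}v\ne0$. As
$|T(K)|\le C(1+|K|^\gamma)$, induction on $\ell$ gives
\[
(\rho\lambda^\gamma)^{-\Gamma_\ell}M_\ell^\rho(\sqrt\lambda\,u)\to M_\ell^\infty(u)
\qquad\text{as }\lambda\to\infty .
\]
So the pair $(\sqrt\lambda\,u,\sqrt\lambda\,v)$, whose cost is $C\lambda$,
produces a $y$ with $|y|^2$ of order
$\lambda^{1+\gamma\Gamma_D}=\lambda^{\Gamma_{D+1}}$.
\end{proof}

Above the critical scale, with one input, the rate function has a closed form.
Let $\psi_*=\max_{|x|=1}|\psi(x)|$. Given $|v|$ and the $|u_\ell|$, the largest
possible value of $y^2$ is
$K_0^{\gamma^D}(\sigma_w\psi_*)^{2\Gamma_D}v^2\prod_\ell|u_\ell|^{2\gamma^{D-\ell+1}}$.
By the weighted AM--GM inequality, the best allocation of a given cost has
$|u_\ell|^2=\gamma^{D-\ell+1}v^2$. Therefore
\[
R_\infty(y)=\frac{\Gamma_{D+1}}2
\left(\frac{y^2}{K_0^{\gamma^D}(\sigma_w\psi_*)^{2\Gamma_D}\prod_{j=1}^D\gamma^{j\gamma^j}}\right)^{1/\Gamma_{D+1}}.
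\]

\subsection{No rate function}

The next example is a gated unit. It shows that in Theorem~\ref{t:N} we cannot
allow $p=2$ in (i), singular matrices in (ii), or $\sigma_b=0$ in (iii).

\begin{proposition}\label{p:fail}
Let $m=p=D=2$, $\sigma_w=1$, $\sigma_b=0$ and $K_0=I$. There is a bounded Borel
$\phi$ such that no rate function gives, at speed $N$, both the lower bound and
the upper bound for compact sets for $(K_1,K_2)$.
\end{proposition}

\begin{proof}
For $j\ge1$, let $r_j=2^{-4^j}$ and $\omega_j=\lceil\exp(r_j^{-3})\rceil$. On the
annulus $r_j\le|h|\le2r_j$, let $\phi(h)$ be $1$ plus the fractional part of
$\omega_j\arg(h)/(2\pi)$. Outside these annuli, let $\phi=0$. Write
$x_{1,i}=(\alpha_i,\beta_i)$. These $2N$ numbers are independent. Each is $0$
with some probability $p_0\in(0,1)$, and is otherwise uniform on $[1,2]$. With
$g\sim\Gauss(0,I_2)$, put $\theta=\frac73\Pr(1\le|g|\le2)$ and
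$A^*=(0,\theta\one^{\otimes2})$.

\emph{The widths $N=r_k^{-2}$.} With probability $p_0^{2N}e^{o(N)}$, we have
$\alpha_1,\beta_1\in[1,1+1/k]$, and all other $\alpha_i,\beta_i$ vanish. Then the
two preactivations of a node in the second layer are distributed as
$(\alpha_1r_kg,\beta_1r_kg)$. They have the same argument. With probability
tending to $1$, both lie in the $k$th annulus if $1\le|g|\le2$, and otherwise
neither lies in any annulus. So, conditionally, $(K_1,K_2)\to A^*$ in
probability.

A rate function as in the statement would therefore be at most $-2\log p_0$ at
$A^*$. By the lower bound, every neighborhood of $A^*$ would have probability at
least $p_0^{2N}e^{-o(N)}$, along \emph{all} widths. We show that this is false.

\emph{The widths $N=r_k^{-4}$.} Fix a small $\epsilon$, then a much smaller
$\eta$, and let $k$ be large. Below, $C$ is an absolute constant. Call a node of
the second layer \emph{matched} if its first value is nonzero and is within
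$\epsilon$ of its second value. If $|K_2-\theta\one^{\otimes2}|\le\eta$, the
fraction of matched nodes is at least
$(\theta-\eta)/4-2\eta/\epsilon^2\ge\theta/8$.

Condition on a first layer with $|K_1|\le\eta$, and put
\[
q=\frac1N\sum_i\alpha_i^2,\qquad
\tau^2=\min_{t\in\R}\frac1N\sum_i(\alpha_i-t\beta_i)^2 .
\]
If $q=0$, no node is matched. Otherwise $1/N\le q\le\eta$. The first
preactivation $h$ of a node satisfies
$\sqrt{\epsilon q}\le|h|\le\sqrt{q/\epsilon}$, except with probability at most
$3\epsilon$. Since $\eta$ is small, this range meets at most one annulus. If it
meets none, the node is matched with probability at most $3\epsilon$. If it meets
the $j$th, then $\epsilon r_j^2\le q\le4r_j^2/\epsilon$. Since
$r_{k+1}^2=N^{-2}$, this implies
\begin{equation}\label{e:j}
r_j\le\sqrt{\eta/\epsilon}\qquad\text{and}\qquad j\le k .
\end{equation}

Given the second preactivation, $h$ is Gaussian with covariance $\tau^2I_2$. For
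any number $y$, the points of the $j$th annulus with $|\phi-y|\le\epsilon$ fill
at most a fraction $C\epsilon$ of any square of side $r_j/\omega_j$. If
$\tau\ge r_j/\omega_j$, summing over a grid of such squares shows that the node
is matched with probability at most $C\epsilon$. In all the cases so far, the
conditional probability of at least $\theta N/8$ matches is at most
$2^N(C\epsilon)^{\theta N/8}$.

What is left is the event that $q\ge\epsilon r_j^2$ and $\tau<r_j/\omega_j$ for
some $j$ satisfying \eqref{e:j}. On this event, the number $L$ of nonzero
$\alpha_i$ is at least $\epsilon r_j^2N/4\ge2$. Condition on their positions and
on all the $\beta_i$. The nonzero $\alpha_i$ form a uniform point of $[1,2]^L$,
which must lie within distance
$\sqrt N\,r_j/\omega_j\le2\sqrt{L/\epsilon}/\omega_j$ of a fixed line. The part
of this tube inside the cube has volume at most
\[
\left(\frac{C}{\sqrt\epsilon\,\omega_j}\right)^{L-1}\le\omega_j^{-L/4}
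\le\exp\left(-\frac{\epsilon N}{16r_j}\right).
\]
Altogether, $(K_1,K_2)$ is within $\eta$ of $A^*$ with probability at most
\[
2^N(C\epsilon)^{\theta N/8}+k\exp\left(-\frac{\epsilon^{3/2}N}{16\sqrt\eta}\right).
\]
For suitable $\epsilon$ and $\eta$, this is less than $p_0^{3N}$ for all large
$k$, a contradiction.
\end{proof}

\appendix

\section{Proof of Lemma~\protect\ref{l:tv}}\label{a:tv}

Fix $k\in[p]$, and let $h^{(j)}$ and $h$ be the $k$th rows of $(K^{(j)})^{1/2}z$
and $K^{1/2}z$. If $K_{kk}=0$, both are zero. Otherwise their laws are
$\Gauss(0,K^{(j)}_{kk}I_m)$ and $\Gauss(0,K_{kk}I_m)$, and the total variation
distance between them tends to $0$.

Given $\epsilon>0$, Lusin's theorem provides a continuous $\tilde\phi$ with
$\Pr(\phi(h)\ne\tilde\phi(h))\le\epsilon$. By the convergence in total variation,
$\Pr(\phi(h^{(j)})\ne\tilde\phi(h^{(j)}))\le2\epsilon$ for large $j$. Since
$h^{(j)}\to h$ for every $z$, we have $\tilde\phi(h^{(j)})\to\tilde\phi(h)$.
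Hence $\limsup_j\Pr(|\phi(h^{(j)})-\phi(h)|>\epsilon)\le3\epsilon$. \qed

\section{Proof of Lemma~\protect\ref{l:few}}\label{a:few}

Discard the terms with $\Psi(K,u_j)=0$. If more than $d$ remain, there is a
nontrivial relation $\sum_j\alpha_j\Psi(K,u_j)=0$. Taking traces shows that the
$\alpha_j$ include both signs. So the set of $t$ with $1+t\alpha_j\ge0$ for all
$j$ is a compact interval containing $0$.

For such $t$, replacing $u_j$ by $(1+t\alpha_j)^{1/(2\gamma)}u_j$ leaves
$\sum_j\Psi(K,u_j)$ unchanged. The new sum of squares,
$\sum_j(1+t\alpha_j)^{1/\gamma}|u_j|^2$, is concave in $t$. It is therefore
smallest at an endpoint, where one of the vectors becomes zero. Repeat until at
most $d$ vectors remain, and pad with zeros. \qed

\section{Proof of Lemma~\protect\ref{l:chain}}\label{a:chain}

The sublevel sets of the proposed rate function are continuous images of balls,
so it is good. We verify (F1) for a continuous $\Phi:\cS^D\to[0,b]$. Write
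$A_{<\ell}=(A_1,\dots,A_{\ell-1})$. Put $V^N_D=V_D=\Phi$ and
\begin{align*}
V^N_{\ell-1}(A_{<\ell})&=-\frac1s\log\int e^{-sV^N_\ell(A_{<\ell},A')}\,Q_{N,\ell}(A_{\ell-1},dA'),\\
V_{\ell-1}(A_{<\ell})&=\min_u\left\{\tfrac12|u|^2+V_\ell(A_{<\ell},G(A_{\ell-1},u))\right\}.
\end{align*}
All of these take values in $[0,b]$. Only $|u|^2/2\le b$ matters in the minimum,
so $V_\ell$ is continuous on $\cO^\ell$. We show by downward induction that
$V_\ell^N\to V_\ell$ uniformly on compact subsets of $\cO^\ell$. The case
$\ell=0$ is the condition in (F1).

Assume the claim for $\ell$, and let $A^N_{<\ell}\to A_{<\ell}\in\cO^{\ell-1}$.
Let $\cC\subset\cO$ be a compact neighborhood of
$\{G(A_{\ell-1},u):|u|^2/2\le b+1\}$. Under $Q_{N,\ell}(A^N_{\ell-1},\cdot)$, the
complement of $\cC$ has probability at most $e^{-(b+1)s+o(s)}$. This is
negligible, since the integral is at least $e^{-bs}$.

On $\cC$, the functions $V_\ell^N(A^N_{<\ell},\cdot)$ converge uniformly to
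$V_\ell(A_{<\ell},\cdot)$. So we may replace them by one continuous function
$\cS\to[0,b]$ that agrees with $V_\ell(A_{<\ell},\cdot)$ on $\cC$. Now (F1),
applied to the one-step LDP, gives
$V^N_{\ell-1}(A^N_{<\ell})\to V_{\ell-1}(A_{<\ell})$. As the sequence was
arbitrary, the convergence is uniform on compact sets. \qed

\section{Proof of Lemma~\protect\ref{l:tight}}\label{a:tight}

We work on a cube containing $\cX$. Take two inputs $x,x'$ in the cube, and use
\eqref{e:chain} with $p=2$. With $e=(1,-1)^\top$, let
\[
q_\ell=1+\operatorname{tr}K_\ell,\qquad \Delta_\ell=e^\top K_\ell e,\qquad
U_\ell=\frac1N\sum_i(1+|z_{\ell,i}|)^{2\gamma}.
\]
The rows of $K_\ell^{1/2}z$ have norm at most $\sqrt{q_\ell}\,|z|$, and their
difference has norm at most $\sqrt{\Delta_\ell}\,|z|$. By \eqref{e:growth} and
\eqref{e:lip},
\[
q_\ell\le Cq_{\ell-1}^\gamma U_\ell,\qquad
\Delta_\ell\le Cq_{\ell-1}^{\gamma-1}\Delta_{\ell-1}U_\ell .
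\]
By induction, $q_D\le C\Pi$ and $\Delta_D\le C|x-x'|^2\Pi$, where
$\Pi=\prod_\ell U_\ell^{\gamma^{D-\ell}}$.

The variable $U_\ell^{1/(2\gamma)}$ has mean at most $C$, and is an
$N^{-1/(2\gamma)}$-Lipschitz function of $(z_{\ell,i})_i$. Gaussian concentration
gives $\|U_\ell\|_{L^r}\le C(1+r^\gamma/N)$ for $r\ge1$. The $U_\ell$ are
independent, so for large $N$,
\[
\|\Pi^{1/2}\|_{L^s}\le C(1+\rho_N)^{\Gamma_D/2}\le C\sqrt{a_D}.
\]
Given the hidden layers, $f(x)$ and $f(x)-f(x')$ are centered Gaussians with
variances at most $q_D$ and $\Delta_D$. Thus $\bar f=f/\sqrt{s\,a_D}$ satisfies
\[
\|\bar f(x)\|_{L^s}\le C,\qquad\|\bar f(x)-\bar f(x')\|_{L^s}\le C|x-x'| .
\]

Let $\zeta_k$ be the largest increment of $\bar f$ between neighboring points of
the $k$th dyadic grid in the cube. Then $\|\zeta_k\|_{L^s}\le C2^{kn/s-k}$. Since
$\bar f$ is continuous, dyadic chaining bounds its H\"older seminorm of order
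$1/2$ by $C\sum_k2^{k/2}\zeta_k$. Once $s\ge4n$, the H\"older norm of $\bar f$
therefore has $L^s$ norm at most $C$, and it exceeds $L$ with probability at most
$(C/L)^s$. H\"older balls are compact in the uniform norm, so the lemma follows.
\qed

\section{Proof of Lemma~\protect\ref{l:convex}}\label{a:convex}

We may assume that $P_N(K,Q)>0$. Let $E_L$ be the event that
$\frac1N\sum_iF(K,z_i)\in Q$ and $|F(K,z_i)|\le L$ for all $i$. For large $L$ it
has positive probability. Given $E_L$, the $z_i$ have a common marginal law
$\nu$.

The conditional joint law has relative entropy $-\log\Pr(E_L)$ with respect to
$\mu^{\otimes N}$. Relative entropy with respect to a product measure is
superadditive, so $NH(\nu\,|\,\mu)\le-\log\Pr(E_L)$. Also, $\int F(K,z)\,d\nu$ is
the conditional mean of $\frac1N\sum_iF(K,z_i)$. This mean lies in $Q$, because a
finite-dimensional convex set contains the mean of any integrable random vector
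with values in it. Hence $\Pr(E_L)\le\exp(-N\inf_Qc(K,\cdot))$. Now let
$L\to\infty$. \qed

\end{document}
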